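# SMALL CONTROLLERS SPAN THE DECISION HANKEL MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The decision Hankel matrix of a POMDP lists the value of every policy tree at every history, and a basis of $d$ columns gives a minimal linear code for control. A policy tree, however, remembers everything it has seen. We ask how much memory the probing policies need if their values are to span the same columns. Deterministic finite-state controllers need exactly $d$ states in the worst case. Stochastic controllers need polynomially fewer: $2d^{0.695}$ states always suffice. If histories are compared at equal times and have rank at most $w$ at each time, then a number of states depending only on $w$ suffices, whatever the horizon. Both bounds come from new results on polynomial identities: a homogeneous algebraic branching program that computes an identity of $k\times k$ matrices has more than $k^{1.44}/2$ nodes, and its width tends to infinity with $k$. To our knowledge, these are the first superlinear size bound and the first length-free width bound toward a conjecture of Bogdanov and Wee. That conjecture, which we show is equivalent over the reals to the sufficiency of $O(\log d)$ states, remains open.

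## 1 INTRODUCTION

Consider two ways to hide a reward. A lock pays only if the agent waits exactly $d-1$ steps before opening it. A dealer turns over $2k$ shuffled cards, then pays $+1$ if the agent calls the parity of the shuffle and $-1$ otherwise. Policy trees collect both rewards. A deterministic controller with fewer than $d$ states earns nothing from the lock, but a memoryless controller that flips a coin earns a little, which shows that the reward exists. Coins do not help against the dealer, where every stochastic controller with $k$ states has value exactly zero. The lock hides its reward by delay, and the dealer hides it by cancellation.

Anonymous (2027) represent a history by the values of $d$ policy trees whose columns form a basis of the *decision Hankel matrix*. They prove that trees of bounded depth suffice, and they treat the family of trusted policies as a design choice. They do not consider families with bounded memory.

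We ask *how much memory a family of policies needs in order to see everything that policy trees see*. The shortest tree that detects a difference between two histories can have depth $d$, so one might expect that a probe must count to $d$. We show that it need not. Our contributions are:

1. **An exact characterization.** Deterministic controllers need $d$ states. Stochastic controllers with $k$ states span every decision Hankel matrix of rank $d$ exactly when no identity of $k\times k$ matrices has a branching program with at most $d$ nodes (Section 3).
2. **Sublinear memory.** Doubling the rank costs at most one step along the Fibonacci sequence, so $2d^{0.695}$ states suffice (Section 4.1).
3. **Horizon-free memory.** For histories of equal length, the memory is bounded by a function of the per-stage rank alone (Section 4.2).

## 2 RELATED WORK

**Reward-rooted representations.** The span of policy-tree values underlies value-directed compression (Poupart & Boutilier, 2002), reward-predictive states (Baisero & Amato, 2021), and the decision Hankel matrix. Nixon (2026) uses bounded controllers as probes to define quotients of a POMDP. Kutay et al. (2026) study the memory needed to act well. We study the memory needed to span all values linearly.

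**Matrix identities and identity testing.** Identities of $k\times k$ matrices have degree at least $2k$, and the standard polynomial attains this degree (Amitsur & Levitzki, 1950). Bogdanov & Wee (2005) used the degree bound for identity testing and conjectured that such identities need branching programs of exponential size. Arvind et al. (2023) use this conjecture as a hardness hypothesis. The best general lower bound we know is linear in $k$, and the hitting sets of Forbes & Shpilka (2013) also use matrices of dimension linear in the degree. Arvind et al. (2019) substitute small automata to obtain degree-free bounds for sparse polynomials and for sums of products of linear forms. Our results cover all homogeneous branching programs.

**Techniques.** We use Nisan's (1991) description of minimal programs and a signed-state encoding in the style of Turakainen (1969). The horizon-free proof adapts the Wong-sequence method for noncommutative rank (Ivanyos et al., 2017) and uses the blow-up bound of Derksen & Makam (2017). Its induction follows the pattern of Simon's (1990) factorization forests.

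## 3 CONTROLLER-SPANNED REPRESENTATIONS

### 3.1 Setting

A finite POMDP has actions $\mathcal A$, observations $\mathcal O$, reward vectors $r_a$, discount $\gamma\in(0,1)$, and operators $[G_{a,o}]_{s,s'}=\Pr(s',o\mid s,a)$. Each action–observation history $h$ of positive probability has a belief $b_h$. The terminal tree has value vector $0$, and the tree $\sigma=(a,(\sigma_o)_o)$ has value vector $\alpha_\sigma=r_a+\gamma\sum_oG_{a,o}\alpha_{\sigma_o}$.

The decision Hankel matrix is $D(h,\sigma)=b_h^\top\alpha_\sigma$, and its rank is $d$. Its *stage block* $D^{(t)}$ keeps the rows of histories of length $t$, and its *stage rank* is $w=\max_t\operatorname{rank}D^{(t)}$. In an episodic problem, $w$ is at most the number of hidden states per step, whereas $d$ can grow with the horizon.

For a word $\omega$ over $\mathcal A\times\mathcal O$, let $G_\omega$ be the corresponding product of operators. The tree values span
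$$\mathcal W=\operatorname{span}\{G_\omega r_a:\ \omega\text{ a word},\ a\in\mathcal A\}$$
(Anonymous, 2027, Section 3.3).

A *$k$-state controller* $C$ draws its first memory state from a law $\eta$. In state $i$ it takes action $a$ with probability $\pi_a(i)$. After observing $o$, it moves to state $j$ with probability $T_{a,o}(i,j)$. Any missing probability means that it stops, as a tree does at a terminal. It is *deterministic* if all these probabilities are $0$ or $1$. With $X_{a,o}=\operatorname{diag}(\pi_a)T_{a,o}$, its value vector is
$$\alpha_C=\sum_{\omega,a}\gamma^{|\omega|}\,(\eta X_\omega\pi_a)\,G_\omega r_a\ \in\ \mathcal W. \tag{1}$$

**Definition 1 (Probe memory).** *A family of controllers* spans *$D$ if the columns $h\mapsto b_h^\top\alpha_C$ span the column space of $D$. Let $K(d)$ be the least $k$ such that $k$-state controllers span $D$ in every POMDP of decision rank at most $d$. Define $K_{\rm det}(d)$ likewise for deterministic controllers. Let $K_{\rm stage}(w)$ be the least $k$ such that $k$-state controllers span every stage block in every POMDP of stage rank at most $w$.*

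### 3.2 Probes and matrix identities

A nonzero polynomial in noncommuting variables is an *identity of $M_k$* if it vanishes on all $k\times k$ matrices. A *program* for a homogeneous polynomial $f$ is a factorization $f=L_1\cdots L_m$, where $L_t$ is a $w_{t-1}\times w_t$ matrix of homogeneous linear forms and $w_0=w_m=1$. Its *size* is $\sum_tw_t$ and its *width* is $\max_tw_t$. Let $N(k)$ be the least size of a program for an identity of $M_k$.

**Theorem 1 (Characterization).** *Over the reals, for all $d,k,w\ge1$:*

(i) ***Deterministic probes.*** *$K_{\rm det}(d)=d$, and $d$ states can be necessary even at stage rank $1$.*

(ii) ***Stochastic probes.*** *$K(d)\le k$ if and only if $N(k)>d$.*

(iii) ***Cancellation.*** *$K(d)>\lfloor\frac12\log_2d\rfloor$ and $K_{\rm stage}(w)>\lfloor\frac12\log_2w\rfloor$.*

By (1), a linear combination of rows is a noncommutative power series, and a controller evaluates it at $k\times k$ matrices. Spanning fails when such a series is nonzero but vanishes at all these matrices. Appendix A gives the proof. The degree bound $N(k)\ge2k+1$ yields only $K(d)\le\lceil d/2\rceil$.

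## 4 HOW LITTLE MEMORY SUFFICES

### 4.1 Sublinear memory

Let $\phi_1=1$, $\phi_2=2$, and $\phi_{j+1}=\phi_j+\phi_{j-1}$.

**Theorem 2 (Fibonacci bound).** *Over any infinite field, $N(\phi_j)\ge2^j+2$ for all $j\ge1$. Consequently,*
$$N(k)>\tfrac12k^{1.44},\qquad K(2^j)\le\phi_j,\qquad K(d)<2d^{0.695}.$$

The proof runs the same $k$-state automaton inward from both ends of a program, as far as it can go. Each run ends with a vector, and there are two cases. If the middle of the program connects the two vectors, then one automaton has crossed two expensive pieces. If it does not, the two vectors generate orthogonal subspaces, and one of the runs has already removed half of the program. Balancing these cases gives the golden ratio (Appendix B).

### 4.2 Horizon-free memory

**Theorem 3 (Length-free bound).** *For each $w$ there is an integer $k(w)\le(w+2)^{15w^5}$ such that, over any infinite field, no program of width at most $w$ computes an identity of $M_{k(w)}$. Consequently, $K_{\rm stage}(w)\le k(w)$.*

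The bound does not involve the horizon, the discount, or the numbers of states, actions, and observations. Homogeneity of the labels is essential, since width-three programs with affine labels compute every polynomial (Ben-Or & Cleve, 1992).

We prove the stronger statement that every product of linear matrices of width at most $w$ attains its noncommutative rank on $M_{k(w)}$. Two products with this property can be concatenated at a bounded cost in dimension. A long product is then cut into pieces that have the same rank and generate the same algebra. Only boundedly many of these pieces need separate treatment, because a subspace preserved by one of them is preserved by all (Appendix C).

## 5 THE BOUNDS AT WORK

The table compares the numbers of states that the results guarantee or require in the worst case.

| Decision rank | Deterministic, exact | Stochastic, degree bound | Stochastic, Theorem 2 | Stochastic, necessary |
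|---|---|---|---|---|
| $2^{10}$ | 1,024 | 512 | 89 | 6 |
| $2^{20}$ | 1,048,576 | 524,288 | 10,946 | 11 |

A spanning family also gives a decision code without any search.

**Corollary 4 (Random decision codes).** *Let $k\ge K(d)$. Draw $d$ controllers independently from any law with a density on the polytope of $k$-state controllers. Almost surely, their columns form a basis of the column space of $D$.*

*Proof.* While the columns drawn so far span a proper subspace, some nonzero linear functional on the column space annihilates them. Its value at the next column is a rational function of the controller's parameters. This function is nonzero because the family spans, so it vanishes only on a null set. ∎

## 6 IMPLICATIONS FOR TRUSTED FAMILIES

**A memory limit may give no further compression.** Once a trusted family contains all stochastic controllers with $2d^{0.695}$ states, its values determine every tree value linearly. It therefore has the same rank, and merges the same histories, as the family of all trees.

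**Probes do not need a clock.** At bounded stage rank, fixed-size stationary controllers distinguish any two histories of equal length that some tree distinguishes, however late the difference appears.

**Spanning is an exact property.** The spanning controllers need not earn high reward, and their columns may be badly conditioned. We make no claim about sample complexity.

## 7 CONCLUSION

Stochastic controllers can span the decision Hankel matrix with polynomially less memory than deterministic ones, and can span its stage blocks with memory independent of the horizon. We have not determined the growth of $K(d)$, which lies between $\Omega(\log d)$ and $O(d^{0.695})$. By Theorem 1, proving that the lower end is correct is the same as proving $N(k)=2^{\Omega(k)}$ over the reals.

## A CONTROLLERS AND MATRIX IDENTITIES

### A.1 Preliminaries

Write $f(\omega)$ for the coefficient of the word $\omega$ in $f$. If $f$ is homogeneous of degree $m$, let $H_t(f)$ be the matrix $[f(\omega\omega')]$ with $|\omega|=t$ and $|\omega'|=m-t$. Nisan (1991) proved that every program for $f$ has $w_t\ge\operatorname{rank}H_t(f)$, and that one program attains equality for all $t$. In this *minimal* program, the entries of each prefix $L_1\cdots L_t$ are linearly independent, as are the entries of each suffix $L_{t+1}\cdots L_m$.

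Let $\mathcal B$ be the span of the rows $b_h^\top$, and let $\mathcal B_t$ be the span of those with $|h|=t$. Bayes' rule gives $\mathcal B_tG_{a,o}\subseteq\mathcal B_{t+1}$. The pairing of $\mathcal B$ with $\mathcal W$ has rank $d$, and that of $\mathcal B_t$ with $\mathcal W$ has rank at most $w$. For $\xi\in\mathcal B$, define
$$f_{\xi,a}=\sum_\omega(\xi G_\omega r_a)\,\omega .$$
By linear duality, a family fails to span $D$ exactly when some $\xi\in\mathcal B$ annihilates all its value vectors while some $f_{\xi,a}$ is nonzero. The same holds for $D^{(t)}$ with $\xi\in\mathcal B_t$.

### A.2 Proof details

**Lemma 5.** *A vector $\xi\in\mathcal B$ annihilates all $k$-state controllers if and only if every homogeneous component of every $f_{\xi,a}$ vanishes on $M_k(\mathbb R)$.*

*Proof.* By (1), $\xi\alpha_C=\sum_a\eta f_{\xi,a}(\gamma X)\pi_a$. The series converges absolutely because $\sum_{a,o}G_{a,o}\otimes X_{a,o}$ is substochastic. This proves the "if" direction.

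Conversely, put $c=1/(2|\mathcal A|)$. Any matrices $X_{a,o}$ with entries in $(0,c/k)$, together with any vectors $\pi_a$ with entries in $(c,2c)$, come from a controller. Varying $\eta$ and the $\pi_a$ gives $f_{\xi,a}(\gamma X)=0$. Replacing $X$ by $\mu X$ for $0<\mu\le1$ separates the homogeneous components. Each component vanishes on an open set, and hence everywhere. ∎

**Lemma 6.** *If $f_{\xi,a}\ne0$, its lowest nonzero homogeneous component $f$ satisfies $\sum_j\operatorname{rank}H_j(f)\le d$. If moreover $\xi\in\mathcal B_t$, then $\operatorname{rank}H_j(f)\le w$ for every $j$.*

*Proof.* The matrix $[\xi G_\omega G_{\omega'}r_a]$ pairs vectors of $\mathcal B$ with vectors of $\mathcal W$, so its rank is at most $d$. Let $m=\deg f$. The block with $|\omega|=i$ and $|\omega'|=m-j$ is zero for $i<j$ and equals $H_j(f)$ for $i=j$. The rank of a block triangular matrix is at least the sum of its diagonal ranks. For the second claim, the rows of $H_j(f)$ come from $\mathcal B_{t+j}$. ∎

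*Proof of Theorem 1.* (i) Suppose $\xi\mathcal W\ne0$. Choose a shortest word $\omega$ for which some $\xi G_\omega r_a$ is nonzero. Lemma 6 gives $|\omega|+1\le d$. Consider the controller that follows $\omega$, stops on any other observation, and finally takes $a$ and stops. It has $|\omega|+1$ states, and $\xi\alpha_C=\gamma^{|\omega|}\xi G_\omega r_a\ne0$.

For the lower bound, take states $1,\dots,d$, an absorbing sink, and one observation, with initial state $1$. The action *wait* moves $i$ to $i+1$ and moves $d$ to the sink. The action *open* moves to the sink. The only reward is $1$ for *open* at state $d$. The decision rank is $d$ and the stage rank is $1$. A deterministic controller with nonzero initial value must wait $d-1$ times and then open. Its memory states at these $d$ steps are distinct, since each determines the number of remaining waits.

(ii) If spanning fails, Lemmas 5 and 6 give an identity of $M_k$ with a program of size at most $d$.

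Conversely, let an identity $f$ have a program of size $n\le d$. Its nodes index $n\times n$ matrices $A_x$, one for each variable $x$, with $f(\omega)=A_\omega(1,n)$. Choose $c>0$ so that every row of every $cA_x$ has absolute sum at most $1$. Build a one-action POMDP with states $(i,\pm1)$ and an absorbing sink, starting at $(1,+1)$. Each observation is a uniformly random variable name $x$. Given $x$, state $(i,\epsilon)$ moves to $(j,\epsilon\operatorname{sgn}A_x(i,j))$ with probability $c|A_x(i,j)|$, and otherwise to the sink. The reward is $\epsilon$ at $(n,\epsilon)$ and zero elsewhere.

The vectors $(i,\epsilon)\mapsto\epsilon v_i$, extended by zero at the sink, form an $n$-dimensional space containing the reward. On this space $G_x$ acts as $cA_x/|\mathcal O|$. So the decision rank is at most $n$, and the series of the initial belief is a nonzero multiple of $f$. By Lemma 5, $k$-state controllers span neither $D$ nor $D^{(0)}$.

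(iii) The standard polynomial $\sum_\sigma\operatorname{sgn}(\sigma)x_{\sigma(1)}\cdots x_{\sigma(2k)}$, which describes the dealer, is an identity of $M_k$. It has a program whose $4^k$ nodes record the set of variables already read. Apply the construction in (ii), and note that stage rank is at most decision rank. ∎

## B THE FIBONACCI BOUND

### B.1 Preliminaries

Fix an infinite field $F$. A *$k$-test* is a function $g(\omega)=\lambda X_\omega\nu$ on words, where $X$ is a tuple of $k\times k$ matrices, $\lambda$ is a row, and $\nu$ is a column. Put $\langle f,g\rangle=\sum_\omega f(\omega)g(\omega)=\lambda f(X)\nu$, applied entrywise when $f$ is a matrix. A polynomial vanishes on $M_k$ exactly when it pairs to zero with all $k$-tests. Tests are multiplied by $(gg')(\omega)=\sum_{\omega=\omega'\omega''}g(\omega')g'(\omega'')$.

Let $\Psi(k)=N(k)-2$ be the least number of *interior* nodes, $\sum_{0<t<m}w_t$, in a program for an identity of $M_k$.

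### B.2 Proof details

**Lemma 7 (Sharing an automaton).** *Let $f$ vanish on $M_{k+l}$. Let $g_1,g_3$ be $k$-tests with the same matrices $X$, and let $g_2$ be an $l$-test. Then*
$$\langle f,g_1g_2\rangle=\langle f,g_2g_3\rangle=\langle f,g_1g_2g_3\rangle=0.$$

*Proof.* Let $g_i$ have boundary vectors $\lambda_i,\nu_i$, and let $g_2$ have matrices $Y$. Put $Z_x=X_x\oplus Y_x$ and
$$S=\begin{pmatrix}I&\theta_1\nu_1\lambda_2\\0&I\end{pmatrix}\begin{pmatrix}I&0\\\theta_2\nu_2\lambda_3&I\end{pmatrix}.$$
For any $\lambda,\nu$, the map $x_1\cdots x_m\mapsto\lambda S(Z_{x_1}S)\cdots(Z_{x_m}S)\nu$ is a $(k+l)$-test. It pairs to zero with $f$ for all $\theta_1,\theta_2$, and so does each of its coefficients in $\theta_1,\theta_2$.

With $\lambda=(\lambda_1,0)$ and $\nu=(0;\nu_2)$, the coefficient of $\theta_1$ is $g_1g_2$. With $\lambda=(0,\lambda_2)$ and $\nu=(\nu_3;0)$, the coefficient of $\theta_2$ is $g_2g_3$. With $\lambda=(\lambda_1,0)$ and $\nu=(\nu_3;0)$, the coefficient of $\theta_1\theta_2$ is $g_1g_2g_3$. ∎

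**Proposition 8 (Three pieces or two halves).** *For all $k,l\ge1$,*
$$\Psi(k+l)\ge\min\{2\Psi(k)+\Psi(l),\ 2\Psi(l)\}.$$

*Proof.* Let $f=L_1\cdots L_m$ be a minimal program for an identity of $M_{k+l}$. Write $M_{i,j}=L_{i+1}\cdots L_j$, $p_j=M_{0,j}$, and $q_j=M_{j,m}$.

Let $s$ be the largest index such that $p_s$ does not vanish on $M_k$. Let $t$ be the smallest index such that $q_t$ does not vanish on $M_k$. Since $f$ vanishes on $M_k$, we have $s<m$ and $t>0$. Since $F$ is infinite, a single tuple $X$ has both $p_s(X)\ne0$ and $q_t(X)\ne0$. Choose tests $g_1,g_3$ with matrices $X$ such that the row $u=\langle p_s,g_1\rangle$ and the column $v=\langle q_t,g_3\rangle$ are nonzero.

Let $g$ be any $l$-test, and apply Lemma 7 with $g_2(\omega)=\mu^{|\omega|}g(\omega)$. The coefficient of $\mu^{m-s}$ in $\langle f,g_1g_2\rangle$ is $\langle uq_s,g\rangle$. So $uq_s$ vanishes on $M_l$, and it is nonzero by minimality. Thus $uq_s$ is an identity of $M_l$. Symmetrically, so is $p_tv$.

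If $s<t$, the coefficient of $\mu^{t-s}$ in $\langle f,g_1g_2g_3\rangle$ is
$$\sum_j\langle p_j,g_1\rangle\,\langle M_{j,\,j+t-s},g\rangle\,\langle q_{j+t-s},g_3\rangle .$$
The first factor is zero for $j>s$, and the last is zero for $j<s$. Only $j=s$ remains, so $uM_{s,t}v$ vanishes on $M_l$.

*Case 1: $s<t$ and $uM_{s,t}v\ne0$.* Any entry of $p_{s+1}$ is an identity of $M_k$, computed with interior layers $1,\dots,s$. Any entry of $q_{t-1}$ is an identity of $M_k$, computed with interior layers $t,\dots,m-1$. The polynomial $uM_{s,t}v$ is an identity of $M_l$, computed with interior layers $s+1,\dots,t-1$. These ranges are disjoint, so there are at least $2\Psi(k)+\Psi(l)$ interior nodes.

*Case 2: $s\ge t$ or $uM_{s,t}v=0$.* For $j>s$, let $U_j$ be the span of the coefficient rows of $uM_{s,j}$. For $j<t$, let $V_j$ be the span of the coefficient columns of $M_{j,t}v$. Set all other $U_j$ and $V_j$ to zero. Then $U_jV_j=0$, so $\dim U_j+\dim V_j\le w_j$ for every $j$.

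The coefficient matrix of $uq_s$ at an interior layer $j$ has rank at most $\dim U_j$. That of $p_tv$ has rank at most $\dim V_j$. Nisan's theorem gives
$$\sum_{0<j<m}w_j\ \ge\ \sum_{0<j<m}\dim U_j+\sum_{0<j<m}\dim V_j\ \ge\ 2\Psi(l).\qquad∎$$

*Proof of Theorem 2.* A program with at most one interior node computes a product of linear forms, which is not an identity. So $\Psi(1)\ge2$, and Proposition 8 gives $\Psi(2)\ge4$. Taking $k=\phi_{j-1}$ and $l=\phi_j$ gives, by induction,
$$\Psi(\phi_{j+1})\ge\min\{2\cdot2^{j-1}+2^j,\ 2\cdot2^j\}=2^{j+1}.$$
Theorem 1(ii) then gives $K(2^j)\le\phi_j$.

Let $\varphi$ be the golden ratio, so that $\phi_j\le\varphi^j$ and $\log_2\varphi=0.6942\ldots$. For $d\ge2$, taking $j=\lceil\log_2d\rceil$ gives $K(d)\le\varphi\,d^{\log_2\varphi}<2d^{0.695}$, and $K(1)=1$. If $\phi_j\le k<\phi_{j+1}$, then $N(k)>2^j>\frac12k^{1/\log_2\varphi}\ge\frac12k^{1.44}$. ∎

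## C THE LENGTH-FREE BOUND

### C.1 Theoretical setup

Fix an infinite field $F$, row spaces $E_0,\dots,E_m$ of dimension at most $w$, and matrices of homogeneous linear forms $L_t:E_{t-1}\to E_t$. For an interval $I=[s,t]$, put $M_I=L_{s+1}\cdots L_t$, with $M_{[t,t]}$ the identity matrix. Two intervals are consecutive if the first ends where the second begins.

For $F$-subspaces $U\subseteq E_s$ and $V\subseteq E_t$, consider the map $U\otimes F^k\to(E_t/V)\otimes F^k$ induced by $M_I(X)$. Let $\rho_k(I;U,V)$ be its maximum rank over tuples $X$ of $k\times k$ matrices, divided by $k$. This maximum is the generic rank, so extending the field does not change it. Put $\rho=\sup_k\rho_k$. We omit $U,V$ when $U=E_s$ and $V=0$.

Call $I$ *$k$-exact* if $\rho_k(I;U,V)=\rho(I;U,V)$ for all $U,V$. Direct sums give $\rho_k\le\rho_{ck}$, so a $k$-exact interval is $ck$-exact. For consecutive intervals and any subspace $U'$ at their common endpoint,
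$$\rho_k(I_1I_2;U,V)\le\rho_k(I_1;U,U')+\rho_k(I_2;U',V), \tag{2}$$
and the same holds for $\rho$.

We use two published facts.

* **Regularity** (Amitsur, 1955; see Ivanyos et al., 2017). Generic $k\times k$ matrices lie in a division subalgebra of a matrix algebra over a field. Hence $\rho_k$ is an integer. A polynomial matrix with $\rho_k=r$ has an $r\times r$ submatrix that is invertible at generic $k\times k$ matrices.
* **Linear matrices** (Derksen & Makam, 2017). A matrix of linear forms with at most $w$ rows and columns has $\rho_k=\rho$ for all $k\ge w$. Hence intervals of length at most one are $w$-exact.

Put $\Gamma=(w+2)^w$.

### C.2 Gluing boundedly many intervals

**Lemma 9 (Gluing).** *Let $I=I_1\cdots I_c$, and fix subspaces $U_0,U_c$ at its endpoints. There are subspaces $U_1,\dots,U_{c-1}$ at the cut points with*
$$\sum_{i=1}^c\rho_k(I_i;U_{i-1},U_i)\le\rho_{\Gamma^{c-1}k}(I;U_0,U_c).$$
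*In particular, by (2), a concatenation of $c$ intervals that are $k$-exact is $\Gamma^{c-1}k$-exact.*

*Proof.* By induction it suffices to treat $c=2$. If $I_1$ has length zero take $U_1=U_0$, and if $I_2$ has length zero take $U_1=U_2$. Otherwise, let $A$ be $M_{I_1}$ restricted to $U_0$, and let $B$ be $M_{I_2}$ taken modulo $U_2$. Let $n_1$ and $n$ be the lengths of $I_1$ and $I$.

The integers $\rho_{(w+2)^ik}(AB)$, for $0\le i\le w+1$, are nondecreasing and lie in $[0,w]$. So two consecutive ones agree. Replacing $k$ by $(w+2)^ik$ for some $i\le w$, we may assume
$$\rho_{(w+2)k}(AB)=\rho_k(AB)=:r,$$
and it suffices to find $U_1$ for which the two terms on the left sum to $r$.

*Step 1: inserting a matrix at the cut.* Let $\Omega$ be the dense open set of tuples $X$ with $\operatorname{rank}(AB)(X)=rk$. Take $j\le w+1$, tuples $X_0,\dots,X_j\in\Omega$, and $k\times k$ matrices $\Lambda_1,\dots,\Lambda_j$. Put $\mathbf X=\bigoplus_iX_i$. For vectors $\theta_1,\dots,\theta_j\in F^n$, let $S_t$ be the identity plus the blocks $\theta_{i,t}\Lambda_i$ in positions $(i-1,i)$. Let $S$ be the same matrix with all $\theta_{i,t}=1$. Define $R(\theta)$ from $AB$ by substituting
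$$x_1\cdots x_n\ \longmapsto\ \mathbf X_{x_1}S_1\cdots\mathbf X_{x_n}S_n.$$

Suppose $\theta_{i,t}=(\mu_{i-1}/\mu_i)^t$ for nonzero scalars $\mu_i$, and put $\Delta=\bigoplus_i\mu_iI_k$. Then $S_t=\Delta^tS\Delta^{-t}$. So $R(\theta)(1\otimes\Delta^n)$ is the ordinary evaluation of $AB$ at $Z_x=\Delta\mathbf X_xS$. Its rank is at most $(j+1)rk$, since otherwise adding $w+1-j$ direct summands from $\Omega$ would give $\rho_{(w+2)k}(AB)>r$.

The matrix $R(\theta)$ is block upper triangular with diagonal blocks $(AB)(X_i)$. Its $(i,l)$ block is multilinear in $\theta_{i+1},\dots,\theta_l$ and independent of the other vectors. This form is preserved by sums, products, and inverses. Choose an invertible $rk\times rk$ submatrix in each diagonal block, and take the Schur complement with respect to all the chosen rows and columns. It has the same form, and it vanishes exactly when $\operatorname{rank}R(\theta)=(j+1)rk$.

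We have shown that the Schur complement vanishes whenever each $\theta_i$ has the form $(\mu,\mu^2,\dots,\mu^n)$ with $\mu\ne0$. Such vectors span $F^n$, so it vanishes for all $\theta$. Taking each $\theta_i$ to be the $n_1$th unit vector gives
$$\operatorname{rank}\big[A(\mathbf X)(1\otimes S)B(\mathbf X)\big]=(j+1)rk. \tag{3}$$

*Step 2: finding the subspace.* Let $\mathcal I(X)$ be the image of $A(X)$ and $\mathcal K(X)$ the kernel of $B(X)$. A *chain* is a sequence $(y_0,\dots,y_j)$ with
$$y_i\in\mathcal I(X_i),\qquad y_0\in\mathcal K(X_0),\qquad y_i+y_{i-1}(1\otimes\Lambda_i)\in\mathcal K(X_i)\quad(i\ge1).$$
By (3), the chains form a space of dimension $\sum_i\dim(\mathcal I(X_i)\cap\mathcal K(X_i))$. Deleting the last entry is a linear map with kernel $\mathcal I(X_j)\cap\mathcal K(X_j)$, so it is onto. Thus every chain with $j\le w$ extends, for any choice of the next tuple in $\Omega$ and the next $\Lambda$.

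Let $U^j$ be the smallest subspace such that $U^j\otimes F^k$ contains the entry $y_j$ of every chain, over all choices of the $X_i$ and $\Lambda_i$. Prefixing a zero entry shows that $U^j\subseteq U^{j+1}$. Hence $U^j=U^{j+1}=:U$ for some $j\le w$. The space $\widehat U=U\otimes F^k$ is spanned by the vectors $y_j(1\otimes\Lambda)$. Extending chains shows that, for every $X\in\Omega$,
$$\widehat U=(\widehat U\cap\mathcal I)+(\widehat U\cap\mathcal K),\qquad\mathcal I\cap\mathcal K\subseteq\widehat U .$$
Therefore the rank of $A(X)$ modulo $\widehat U$ and the rank of $B(X)$ on $\widehat U$ sum to
$$\dim\mathcal I-\dim(\widehat U\cap\mathcal I)+\dim\widehat U-\dim(\widehat U\cap\mathcal K)=\dim\mathcal I-\dim(\mathcal I\cap\mathcal K)=rk.$$
Since $\Omega$ is dense and open, the same holds for the generic ranks. Take $U_1=U$. ∎

### C.3 Lowering the rank by one

**Proposition 10.** *Let $1\le r\le w$, and let $k'$ be a multiple of $w$. Suppose every interval with $\rho>r$ is $k'$-exact. Then every interval with $\rho=r$ is $\Gamma^{2+w^2(7w+5)}k'$-exact.*

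*Proof.* Fix $I=[a,b]$ with $\rho(I)=r$, and put $k=\Gamma^2k'$. Every subinterval of $I$ has $\rho\ge r$.

*Step 1: the rank of $I$ is attained at size $k$.* We show that $\rho_k(J)=\rho(J)$ for all $J=[s,t]\subseteq I$, by induction on length. Lengths zero and one are covered by the fact on linear matrices. If $\rho([s+1,t-1])>r$, then $J$ consists of three $k'$-exact intervals, and Lemma 9 applies. Otherwise $J$, $[s,t-1]$, $[s+1,t]$, and $[s+1,t-1]$ all have $\rho=r$. Frobenius' rank inequality then gives $\rho_k(J)\ge r+r-r$.

*Step 2: an algebra for each subinterval.* Let $X$ be a tuple of $k\times k$ matrices with indeterminate entries. Let $\mathbb K$ be the algebraic closure of the field they generate over $F$. Write $\widehat U=U\otimes\mathbb K^k$ and $C=\mathbb K^{rk}$. By Step 1 and regularity, there are selections $P$ and $Q$ of $r$ block rows and $r$ block columns such that $PM_I(X)Q$ is invertible. For $t\in I$, define
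$$\iota_t=PM_{[a,t]}(X):C\to\widehat E_t,\qquad\tau_t=M_{[t,b]}(X)Q\,(PM_I(X)Q)^{-1}:\widehat E_t\to C.$$
Then $\iota_t\tau_t=1$, $\iota_sM_{[s,t]}(X)=\iota_t$, and $M_{[s,t]}(X)\tau_t=\tau_s$.

For $J=[s,t]\subseteq I$, let $\mathfrak A(J)\subseteq\operatorname{End}C$ be the algebra generated by all $\iota_s(A\otimes\Lambda)\tau_t$, where $A$ is a coefficient matrix of $M_J$ and $\Lambda\in M_k(\mathbb K)$. The three relations show that $\mathfrak A(J)$ contains $1$, and that $J'\subseteq J$ implies $\mathfrak A(J')\subseteq\mathfrak A(J)$.

Define the *height* of $J$ as the largest number of distinct algebras along a nested sequence of subintervals of $J$. We claim it is at most $w^2$. Take a point $t$ in the smallest interval of such a sequence, and put $\mathfrak A_0=\mathfrak A([t,t])$. For an $\mathfrak A_0$-submodule $W\subseteq C$, the vectors in $W\iota_t(1\otimes M_k(\mathbb K))$ span a space $S_W\otimes\mathbb K^k$, where $S_W\subseteq E_t\otimes\mathbb K$. Moreover $W=(S_W\otimes\mathbb K^k)\tau_t$. So $W\mapsto S_W$ is injective and monotone, and $C$ has length at most $w$.

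Over an algebraically closed field, the tensor product of a finite-dimensional simple left module and a finite-dimensional simple right module is a simple bimodule. Hence $\operatorname{End}C=C^*\otimes C$ has length at most $w^2$ as an $\mathfrak A_0$-bimodule. The algebras in the sequence are nonzero sub-bimodules, which proves the claim.

*Step 3: cutting an interval into pieces.* Put $\kappa_j=\Gamma^{j(7w+5)}k$. We prove by induction that every $J\subseteq I$ of height at most $j$ is $\kappa_j$-exact. The case $j=0$ is vacuous, and $j=w^2$ is the proposition.

Call $J'\subseteq J$ *full* if $\rho(J')=r$ and $\mathfrak A(J')=\mathfrak A(J)$. A subinterval that is not full has larger rank or smaller height, so it is $\kappa_{j-1}$-exact. Cut $J$ greedily from the left into shortest full *pieces* of positive length, followed by a remainder that is not full or has length zero. Deleting the last step of a piece also leaves an interval that is not full or has length zero. By Lemma 9, the pieces and the remainder are $\kappa$-exact, where $\kappa=\Gamma\kappa_{j-1}$.

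If there are at most $7r+3$ pieces, Lemma 9 finishes the step. Otherwise keep the first $6r+2$ pieces, the last $r+1$ pieces, and the remainder, and merge the other pieces into one *gap*. This divides $J$ into $7r+5$ intervals.

Fix endpoint subspaces $U,V$. Lemma 9 supplies subspaces $U_t$ at the cut points such that the *costs* $\rho_\kappa([s,t];U_s,U_t)$ of these intervals satisfy
$$\text{total cost}\ \le\ \rho_{\kappa_j}(J;U,V)\ \le\ r. \tag{4}$$
It remains to show that $\rho(J;U,V)$ is at most the total cost. Only the gap is not known to be $\kappa$-exact. If a retained piece $[s,t]$ has cost zero, its exactness implies that every coefficient of $M_{[s,t]}$ maps $U_s$ into $U_t$.

*Step 4: an invariant subspace.* Put $W_t=\widehat U_t\tau_t$. By regularity, $\dim W_t/k$ is an integer in $[0,r]$. Across a piece $[s,t]$ of cost $c$ we have $\dim W_s\le\dim W_t+ck$, and $W_s\subseteq W_t$ if $c=0$. So $\dim W_t/k$ plus the cost accumulated up to $t$ is a nondecreasing integer in $[0,2r]$.

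At most $2r$ pieces raise this integer, and at most $r$ have positive cost. Among the first $6r+2$ pieces there are therefore two consecutive ones, $[q,s]$ and $[s,t]$, of cost zero and with $W_q=W_s=W_t=:W$.

If a matrix $M$ has the same rank as an invertible matrix $\iota M\tau$, then
$$M=M\tau\,(\iota M\tau)^{-1}\iota M. \tag{5}$$
Since $\rho([q,s])=r$, this gives $M_{[q,s]}(X)=\tau_q\iota_s$. Hence $W\iota_s=\widehat U_qM_{[q,s]}(X)\subseteq\widehat U_s$. For each generator of $\mathfrak A([s,t])$,
$$W\iota_s(A\otimes\Lambda)\tau_t\subseteq\widehat U_t\tau_t=W.$$
The piece $[s,t]$ is full, so $W$ is invariant under all of $\mathfrak A(J)$.

*Step 5: crossing the gap.* One of the last $r+1$ pieces, say $[s',t']$, has cost zero. Put $W'=\{y\in C:y\iota_{s'}\in\widehat U_{s'}\}$ and $e=\dim\big(W/(W\cap W')\big)/k$. We have $W\iota_t\subseteq\widehat U_t$, and $M_{[t,s']}(X)$ sends $y\iota_t$ to $y\iota_{s'}$. With (2), this gives
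$$e\le\rho_k([t,s'];U_t,U_{s'})\le\text{cost accumulated between }t\text{ and }s'. \tag{6}$$

Now evaluate at a generic tuple $Y$ over $\mathbb K$ of any size $ck$, and tensor $\iota$ and $\tau$ with $I_c$. The matrices $g=\iota_sM_{[s,t]}(Y)\tau_t$ and $g'=\iota_{s'}M_{[s',t']}(Y)\tau_{t'}$ are invertible, because they equal $1$ at $Y=X\otimes I_c$. Both pieces have $\rho=r$, so (5) gives
$$M_{[s,t']}(Y)=\big[M_{[s,t]}(Y)\tau_t\big]\,\big[g^{-1}\,\iota_sM_{[s,t']}(Y)\tau_{t'}\,g'^{-1}\big]\,\big[\iota_{s'}M_{[s',t']}(Y)\big].$$
The first factor maps $\widehat U_s\otimes\mathbb K^c$ into $W\otimes\mathbb K^c$. The second lies in $\mathfrak A(J)\otimes M_c(\mathbb K)$, so it preserves $W\otimes\mathbb K^c$. The third maps $W'\otimes\mathbb K^c$ into $\widehat U_{t'}\otimes\mathbb K^c$. Thus $\rho_{ck}([s,t'];U_s,U_{t'})\le e$ for every $c$, and so $\rho([s,t'];U_s,U_{t'})\le e$.

All intervals of the division outside $[s,t']$ are $\kappa$-exact. By (2) and (6), $\rho(J;U,V)$ is at most the total cost. By (4), $J$ is $\kappa_j$-exact. ∎

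### C.4 Proof of the main theorem

*Proof of Theorem 3.* No interval has $\rho>w$. Start with $k'=w$ and apply Proposition 10 for $r=w,w-1,\dots,1$. Every interval with $\rho\ge1$ is then $k(w)$-exact, where
$$k(w)=w\,\Gamma^{\,w(2+w^2(7w+5))}\le(w+2)^{15w^5}.$$
A nonzero polynomial $f=M_{[0,m]}$ does not vanish on matrices of size $m+1$, so $\rho([0,m])=1$. Hence $\rho_{k(w)}([0,m])=1$, and $f$ is not an identity of $M_{k(w)}$.

If $k(w)$-state controllers failed to span a stage block, Lemmas 5 and 6 would give an identity of $M_{k(w)}$ with a program of width at most $w$. Therefore $K_{\rm stage}(w)\le k(w)$. ∎
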